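# Learning Prospect-Theoretic Preferences from Demonstrations: Three Environments Are Necessary and Sufficient for the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization under Cumulative Prospect Theory (CPT) takes a utility function and a probability weighting function as inputs. We ask whether both can be learned nonparametrically by watching an entropy-regularized CPT agent. In any one environment, they affect behavior only through a product. For finite communicating discounted MDPs, we prove that a single policy separates the two factors if and only if its return distribution is singular continuous.

We then bound the number of trajectories needed to learn the CPT value of gains to uniform accuracy $\varepsilon$, when the learner designs the environments and both functions have Lipschitz derivatives. With one environment, this number is $\varepsilon^{-9/2}$ up to a logarithm. With three, it is $\Theta(\varepsilon^{-5/2}\log(1/\varepsilon))$, which no larger fixed collection improves, even if the weighting is known. With two, it is at least $\varepsilon^{-18/7}$ up to a logarithm. The lower bounds hold for all state spaces and horizons.

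## 1 Introduction

Reinforcement learning (RL) usually maximizes an expected return. People evaluate risk differently: they value outcomes nonlinearly and give disproportionate weight to unlikely extremes. Cumulative Prospect Theory (Tversky and Kahneman, 1992) describes these effects by a utility $U$ and a probability weighting $w$.

Prashanth et al. (2016) brought this objective to RL. Lepel and Barakat (2026) proved a policy gradient theorem for it and built a first-order algorithm. Such methods can serve a person only once that person's $U$ and $w$ are supplied. Lepel and Barakat take them as given, and leave open how to learn them and at what statistical cost.

Their theorem shows where the difficulty lies. To first order, a CPT agent with return $R$ acts like an expected-utility agent whose marginal utility at a gain $z$ is
$$U'(z)\,w'\big(\mathbb P(R>z)\big).$$
A taste for large gains can therefore be mistaken for an overweighting of rare events. The two explanations predict different behavior in a new environment, so the learner has to tell them apart.

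**Contributions.** We determine when this separation is possible and how many environments it takes to achieve it at no statistical cost.

**(i) An exact identification criterion.** In a finite discounted MDP, one policy determines the weighting exactly when its return law is singular continuous (Theorem 3). The result covers gains and losses, and the unregularized Tversky–Kahneman and Prelec (1998) weights.

**(ii) Three environments suffice.** Three fixed two-action environments allow both functions to be learned at the rate that is optimal for learning $U$ alone (Theorem 5(c)).

**(iii) Two environments do not.** Every pair of environments is worse by a polynomial factor, even a pair tailored to the target accuracy (Theorem 5(b)). This is our main technical result.

**(iv) The exact exponent for one environment.** The best single environment has sample exponent $9/2$ (Theorem 5(a)).

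**Closest related work.** Lazzati and Metelli (2025) learn a utility from demonstrations in MDPs, without probability weighting. Cheng et al. (2023) learn a spectral risk measure and one scalar cost from noiseless answers to a growing sequence of designed questions. Here both unknowns are functions, behavior is noisy, and the number of environments stays fixed as the accuracy improves. We know of no earlier minimax rates for this problem. Section 5 gives further context.

## 2 From CPT-RL to Inverse CPT-RL

### 2.1 MDPs, CPT and Notation

**Environments.** An environment is an MDP with finitely many actions and return $R=\sum_t\gamma^t r(s_t,a_t)$. In Section 3, the state space is finite, the horizon is infinite and $0<\gamma<1$. In Section 4, the state space is standard Borel, the horizon is finite, $\gamma=1$ and $R\in[0,1]$.

A policy $\pi$ may randomize and depend on the history $h_t$. Its trajectory law is $P_\pi$, and its causal entropy is
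$$\mathcal H(\pi)=-\mathbb E_\pi\sum_t\gamma^t\log\pi(a_t|h_t).$$

**CPT value.** A preference $\Theta=(U_+,U_-,w_+,w_-)$ consists of continuous increasing utilities on $[0,\infty)$ vanishing at $0$, and increasing bijections $w_\pm$ of $[0,1]$. With reference point $0$,
$$\mathbb C_\Theta(R)=\int_0^\infty w_+(\mathbb P(R>z))\,dU_+(z)-\int_0^\infty w_-(\mathbb P(R<-z))\,dU_-(z).$$
We call $\Theta$ *regular* if all four functions have positive, locally absolutely continuous derivatives in the interiors of their domains. Endpoint singularities are allowed.

The *marginal valuation* $\phi_\pi$, which replaces the return in the CPT policy gradient, has derivative
$$\phi_\pi'(z)=\begin{cases}U_+'(z)\,w_+'(P_\pi(R>z)),&z>0,\\ U_-'(-z)\,w_-'(P_\pi(R<z)),&z<0.\end{cases}\tag{1}$$

### 2.2 Problem Formulation

As in maximum-entropy inverse RL (Ziebart, 2010), the demonstrator's objective is
$$J_\Theta(\pi)=\mathbb C_\Theta(R)+\mathcal H(\pi).$$
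The temperature is absorbed into the unknown scale of the utilities. Since $J_\Theta$ is not concave, we require only first-order stationarity.

**Definition 1 (Demonstration).** Given policies $\pi,\pi'$, let $\pi_\lambda$ be a policy with law $(1-\lambda)P_\pi+\lambda P_{\pi'}$. We call $\pi$ a *demonstration* for $\Theta$ if, for every $\pi'$,
$$\limsup_{\lambda\downarrow0}\frac{J_\Theta(\pi_\lambda)-J_\Theta(\pi)}{\lambda}\le0 .$$

Our positive results hold for every demonstration. Our negative results remain true if the demonstrator is known to be globally optimal.

**Scope of this work.** The learner knows the dynamics, rewards and reference point. The demonstrator has the same preference in every environment and evaluates the return from the start of the episode, as in Lepel and Barakat (2026).

## 3 Identification from a Single Policy

**Assumption 2.** The finite discounted MDP is communicating, and not all policies have the same expected return.

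A measure is *singular continuous* if it has no atoms and is carried by a Lebesgue-null set.

**Theorem 3 (Identification).** *Let Assumption 2 hold. Let $\pi$ be a demonstration for a regular $\Theta$, with return law $\mu$ and $q=\mu((0,\infty))>0$. The following are equivalent.*

1. *For every regular $\tilde\Theta$ for which $\pi$ is a demonstration, $\tilde w_+'/w_+'$ is constant on $(0,q)$.*
2. *The restriction of $\mu$ to $(0,\infty)$ is singular continuous.*

*In that case $\tilde U_+'/U_+'$ equals the reciprocal constant on $\operatorname{supp}\mu\cap(0,\infty)$. If $q=1$, both constants are $1$. The same statements hold for losses.*

Late decisions concern small stakes, so they reveal the product (1). When $\mu$ is singular, the second factor does all its varying on a null set of returns, which the first factor cannot imitate. The proof is in Appendix A.

The condition holds in simple problems.

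**Corollary 4 (Two lottery tickets).** *Let the states be $\{0,1\}$, with $s_0=0$ and $r(s,a)=s$. Action $a\in\{1,2\}$ leads to state $1$ with probability $p_a$, where $0<p_1<p_2<1/2$. Suppose that $\gamma\ge1/2$ and that the binary entropy of $p_2$ is below $\log(1/\gamma)$. Then, among regular preferences, any demonstration determines $w_+$ on $[0,1]$ and $U_+$ on $[0,\gamma/(1-\gamma)]$.*

For example, one can take $\gamma=0.9$ and winning probabilities of 1% and 2%.

## 4 Sample Complexity

### 4.1 Minimax Rates

We now consider finite horizons and gains in $[0,1]$, and write $\Theta=(U,w)$. Fix $L\ge2$. Let $\mathcal F_L$ be the class of preferences for which $U'$ and $w'$ are $L$-Lipschitz with values in $[1/L,L]$. Lipschitz continuity of $w'$ is also the hypothesis under which Lepel and Barakat analyze their estimator. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$.

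Put $u=U/U(1)$ and $\bar{\mathbb C}_\Theta=\mathbb C_\Theta/U(1)$. The loss is the largest valuation error over all lotteries $X$ on $[0,1]$:
$$d(\Theta,\tilde\Theta)=\sup_X\big|\bar{\mathbb C}_\Theta(X)-\bar{\mathbb C}_{\tilde\Theta}(X)\big|.$$
It satisfies
$$\max\{\|u-\tilde u\|_\infty,\|w-\tilde w\|_\infty\}\le d(\Theta,\tilde\Theta)\le\|u-\tilde u\|_\infty+\|w-\tilde w\|_\infty.\tag{2}$$
Sure and Bernoulli lotteries give the first inequality. Changing one function at a time and integrating by parts gives the second.

The learner fixes $k$ environments and a number of trajectories for each. These choices may depend on $\varepsilon$. It then observes independent trajectories from one demonstration in each environment and outputs $\hat\Theta$. Let $n_k(\varepsilon)$ be the smallest total number of trajectories that guarantees $d(\hat\Theta,\Theta)\le\varepsilon$ with probability at least $2/3$, for every $\Theta\in\mathcal F_L$ and all demonstrations.

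**Theorem 5 (Sample complexity).** *For all sufficiently small $\varepsilon$:*

*(a) $\ \varepsilon^{-9/2}\lesssim n_1(\varepsilon)\lesssim\varepsilon^{-9/2}\log(1/\varepsilon)$.*

*(b) $\ \varepsilon^{-18/7}/\log(1/\varepsilon)\lesssim n_2(\varepsilon)\lesssim\varepsilon^{-7/2}\log(1/\varepsilon)$.*

*(c) $\ n_k(\varepsilon)\asymp\varepsilon^{-5/2}\log(1/\varepsilon)$, uniformly over $k\ge3$.*

*The lower bound in (c) holds even if $w$ is known to be the identity. A learner that adaptively chooses a new environment for every trajectory still needs $\gtrsim\varepsilon^{-5/2}$ trajectories.*

Since $18/7>5/2$, three is the smallest number of environments that attains the optimal rate. We do not determine the exact exponent for two.

On the success event, a policy that maximizes $\bar{\mathbb C}_{\hat\Theta}$ is $2\varepsilon$-optimal for $\bar{\mathbb C}_\Theta$ in every MDP with returns in $[0,1]$. Conversely, the lower bounds do not depend on asking for numerical values.

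**Proposition 6 (Ranking).** *Up to the logarithm in (c), the lower bounds of Theorem 5 also hold if the learner need only rank correctly all pairs of lotteries whose values $\bar{\mathbb C}_\Theta$ differ by more than $\varepsilon$.*

### 4.2 The Learning Algorithm

A *probe* on $[x,x+\ell]$ draws $t$ uniformly from $[0,1]$. With probability $39/40$, it pays $x+\ell t$ whatever the agent does. Otherwise the agent sees $t$ and either *keeps* $x+\ell t$ or *redraws* a uniform payment from $[x,x+\ell]$.

Suppose an environment enters this probe with probability $m$. Suppose its other branches pay at most $x$ with probability $y$, and at least $x+\ell$ with probability $1-y-m$. We then identify the probe with the rectangle $[x,x+\ell]\times[y,y+m]$ of outcomes and ranks. We use the following designs.

| $k$ | Environments |
|---|---|
| 1 | One environment containing both $[0,\eta]\times[0,1-\eta]$ and $[\eta,1]\times[1-\eta,1]$ |
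| 2 | $[0,1]^2$; and $[0,1]\times[1-\eta,1]$, with payment $0$ outside the probe |
| 3 | $[0,1]^2$; $[0,\frac12]\times[0,1]$; and $[\frac12,1]\times[0,1]$ |

**Algorithm 1 (Inverse CPT with probes).** The input $\eta$ is a small constant multiple of $\varepsilon$.

1. For each probe, divide the values of $t$ into $\lceil\eta^{-1/2}\rceil$ equal bins and record the frequency of *keep* in each.
2. Interpolate linearly between bin midpoints, extending the first and last segments to the boundary.
3. Return any $\hat\Theta\in\mathcal F_L$ having demonstrations whose keep probabilities are within $C_0\ell\eta$ of these estimates, with $C_0$ from Lemma 10.

With three environments, the observations give a de Rham-type functional equation for the error. It relates the error on $[0,1]$ to the error on each half, and it is a contraction.

With two environments, matching quantiles gives only one monotone map between outcomes. An error can then be hidden by copying it along the orbits of this map. The difficulty is that the map may be very irregular. Appendix C.4 shows that a large amount of irregularity produces another cheap perturbation.

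**Remark 7 (Gains and losses).** The three-environment design does not depend on $\varepsilon$, and it also recovers the scale of $U$. Together with its mirror image on $[-1,0]$, it learns all four functions, including loss aversion, at the rate in (c). See Appendix B.2.

## 5 Related Work

The ambiguity of inverse RL goes back to Ng and Russell (2000). Amin and Singh (2016) and Cao et al. (2021) reduce it by observing a risk-neutral agent in several environments. Ratliff and Mazumdar (2020) and Tung et al. (2026) work with parametric prospect-theoretic models, and Liu et al. (2026) elicit distortion riskmetrics from noisy choices.

In economics, (1) is the local utility of Machina (1982), computed for rank-dependent preferences by Chew et al. (1987). Wakker and Deneffe (1996) and Abdellaoui (2000) separate utility from weighting through chains of indifference questions. The same product appears in pricing kernels. The idea of separating its factors by varying the outcome distribution comes from that literature (Dierkes, 2013; see also Boswijk et al., 2025).

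Our proofs use several classical ideas. The exponent $5/2$ is that of twice-smooth nonparametric regression (Stone, 1982). The halving argument follows de Rham (1957). The first-return towers are those of Kakutani (1943), counted as for interval exchanges (Keane, 1975).

## 6 Conclusion

Utility and probability weighting can be separated from behavior without parametric assumptions. One policy separates them exactly when its return law is singular continuous. Three environments, and no fewer, make the separation free of statistical cost.

The exponent for two environments remains open between $18/7$ and $7/2$. Our rates do not cover endpoint-singular weights, although Theorem 3 does. Our probes use continuous states, and we have not analyzed the running time of the last step of Algorithm 1.

### Broader Impact Statement

Learning a person's risk preferences can help an agent act on their behalf, but it can also expose exploitable biases. Our guarantees depend on the behavioral model of Section 2, which would need validation before use with people.

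## A Proofs for Section 3

Causal entropy is a weighted sum of conditional entropies, so it is concave in the trajectory law. Suppose that the derivative of $\mathbb C_\Theta$ along $\pi_\lambda$ at $0$ is $(\mathbb E_{\pi'}-\mathbb E_\pi)\phi_\pi(R)$. Then a demonstration $\pi$ satisfies
$$(\mathbb E_{\pi'}-\mathbb E_\pi)\phi_\pi(R)+\mathcal H(\pi')-\mathcal H(\pi)\le0.\tag{3}$$

### A.1 Late decisions reveal the marginal valuation

Let $O$ be the interior of the convex hull of $\operatorname{supp}\mu$, with $0$ removed.

**Lemma 8.** *Let Assumption 2 hold, and let $\pi$ be a demonstration for two regular preferences with marginal valuations $\phi,\tilde\phi$. Then $\phi'(z)=\tilde\phi'(z)$ at every $z\in O\cap\operatorname{supp}\mu$ that is not an atom.*

*Proof.* By compactness, some trajectory has return $z$ and has all its prefixes $h_t$ of positive probability. Let $Z_t$ be its discounted reward before time $t$. For large $t$, both $Z_t$ and the returns of all continuations of $h_t$ lie in a fixed compact interval $K\subset O$.

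Let $\pi'$ differ from $\pi$ only from $h_t$ onward. The two tail functions differ only on $K$, where that of $\pi$ is bounded away from $0$ and $1$. We may therefore differentiate under the integral defining $\mathbb C_\Theta$, and (3) holds. So the continuation of $\pi$ from $h_t$ maximizes
$$\mathbb E\big[\gamma^{-t}\big(\phi(Z_t+\gamma^tR)-\phi(Z_t)\big)\big]+\mathcal H$$
among policies started at $s_t$. Since $\phi'$ is continuous at $z$, the term in brackets is $\phi'(z)R+o(1)$, uniformly.

Pass to a subsequence along which $s_t$ is constant and the continuation policies converge at every finite history. Discounted reward and entropy are continuous under this convergence. The limit policy $\bar\pi$ therefore maximizes both $\phi'(z)\mathbb ER+\mathcal H$ and $\tilde\phi'(z)\mathbb ER+\mathcal H$.

The maximizer of the first objective is unique on reachable histories. It is stationary and positive, and it satisfies the soft Bellman equation
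$$\log\bar\pi(a|s)=\phi'(z)r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]-V(s).$$
This holds at every state, because the MDP is communicating. Subtract the corresponding equation for $\tilde\phi'(z)$. If $\phi'(z)\ne\tilde\phi'(z)$, we obtain $r(s,a)=W(s)-\gamma\mathbb E[W(s')|s,a]$ for some $W$. Every policy would then have expected return $\mathbb EW(s_0)$, contrary to Assumption 2. ∎

### A.2 Proof of Theorem 3

We drop the subscript $+$ and put $S(z)=\mu((z,\infty))$. When $\mu$ has no positive atom, define $z(p)=\min\{z>0:S(z)\le p\}$ for $p\in(0,q)$. Then $S(z(p))=p$ and $z(p)\in O\cap\operatorname{supp}\mu$. The map $z(\cdot)$ sends Lebesgue measure on $(0,q)$ to $\mu|_{(0,\infty)}$.

**The singular continuous case.** The functions $f=\log(\tilde U'/U')$ and $g=\log(\tilde w'/w')$ are locally absolutely continuous, so they map null sets to null sets. Lemma 8 gives $g(p)=-f(z(p))$.

Let $N$ be a null Borel set carrying $\mu|_{(0,\infty)}$, and let $E=\{p:z(p)\in N\}$. Then $g(E)\subset-f(N)$ is null. The complement of $E$ in $(0,q)$ is null, so its image is null too. Thus the interval $g((0,q))$ is null, and $g$ is constant.

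By Lemma 8 and continuity, $f$ is the opposite constant on the positive part of the support, which has no isolated points. If $q=1$, the constant vanishes because $w(1)=\tilde w(1)=1$.

**The remaining cases.** We construct a regular $\tilde\Theta$ with $\tilde w'/w'$ nonconstant on $(0,q)$ such that
$$J_{\tilde\Theta}(\pi')-J_{\tilde\Theta}(\pi)\le J_\Theta(\pi')-J_\Theta(\pi)\quad\text{for all }\pi'.\tag{4}$$
This inequality preserves both stationarity and global optimality.

If $\mu$ has a positive atom, $S$ omits an open subinterval of $(0,q)$. Subtract from $w$ a small smooth nonnegative bump supported there. No CPT value increases, and the value of $\pi$ is unchanged. This gives (4).

Otherwise $\mu|_{(0,\infty)}$ has a nonzero absolutely continuous part, equal to $\mu|_B$ for a Borel set $B$. Set
$$g(p)=-\big|\{v\in(0,p\wedge q):z(v)\in B\}\big|.$$
This function is Lipschitz, nonincreasing and nonconstant on $(0,q)$. Moreover $g(S(z))=-\mu(B\cap(z,\infty))$ is absolutely continuous.

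Define $\tilde w'=w'e^g/Z$ and $\tilde U'=ZU'e^{-g\circ S}$, where $Z$ normalizes $\tilde w$. This preference is regular. For any tail function $S_1$, monotonicity of $g$ gives, at every $z>0$,
$$\tilde U'\,[\tilde w(S_1)-\tilde w(S)]=U'\int_S^{S_1}w'(p)e^{g(p)-g(S)}dp\le U'\,[w(S_1)-w(S)].$$
Integrating in $z$ proves (4).

For losses, use the tail of $-R$ and reverse the signs of the bump and of $g$. ∎

### A.3 Proof of Corollary 4

Assumption 2 holds because $p_1\ne p_2$. Fix any policy. Every finite binary sequence $s_1,\dots,s_t$ has positive probability. Since $\gamma\ge1/2$, the support of $\mu$ is $[0,\gamma/(1-\gamma)]$.

Choose $j$ with $\gamma^j<1/2$. After any history, the next $j$ states are all $0$, or all $1$, each with probability at least $p_1^j$. These events give disjoint ranges of returns. Hence $\mathbb P(R=z\mid h_t)\le1-p_1^j$, and Lévy's zero–one law gives $\mathbb P(R=z)=0$.

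Choose $p\in(p_2,1/2)$ whose binary entropy $H(p)$ is below $\log(1/\gamma)$. By the martingale strong law, almost surely $s_1+\dots+s_t\le pt$ for all large $t$. At most $e^{tH(p)}$ prefixes satisfy this inequality. They confine $R$ to a set of measure at most $e^{tH(p)}\gamma^t/(1-\gamma)$, which tends to zero. The lower limit of these sets is null and carries $\mu$. Theorem 3 now applies with $q=1$. ∎

## B Proofs for Section 4: Upper Bounds

For a bounded terminal utility $\psi$, run soft backward induction over histories:
$$V_H=\psi(R),\qquad Q_t(h,a)=\mathbb E[V_{t+1}|h,a],\qquad V_t=\log\sum_ae^{Q_t}.$$
Let $P^\psi$ be the law of the policy $e^{Q_t-V_t}$. Telescoping gives, for every policy,
$$\mathbb E_\pi\psi(R)+\mathcal H(\pi)=\mathbb EV_0-\mathrm{KL}(P_\pi\|P^\psi).\tag{5}$$
For $\Theta\in\mathcal F_L$, inequality (3) holds for every $\pi'$. Hence every demonstration satisfies $P_\pi=P^{\phi_\pi}$.

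### B.1 What a probe reveals

For a function $g$ on $[0,1]$, write $[g]=\sup_s|\int_0^sg|$.

**Lemma 9.** *Let $c$, $v>0$ and $1/v$ be bounded and Lipschitz, with constants $O(1)$. Then $[vg]\asymp[g]$ for every integrable $g$, and $[v(e^c-1)]\asymp[c]$.*

*Proof.* The first claim is integration by parts. If $g$ is bounded and Lipschitz with constants $O(1)$, then $|g|\ge\|g\|_\infty/2$ on an interval of length $\gtrsim\|g\|_\infty$. Hence $\|g\|_\infty^2\lesssim[g]$. Apply this to $c$ and to $e^c-1$, and use $|e^c-1-c|\lesssim\min\{c^2,(e^c-1)^2\}$. ∎

For the output $\hat\Theta$ of Algorithm 1, put
$$f(z)=\log\frac{\hat U'(z)}{U'(z)},\qquad g(p)=\log\frac{\hat w'(1-p)}{w'(1-p)}.$$
If $[f-f_0]\lesssim\eta$ for a constant $f_0$, Lemma 9 gives $\|e^{-f_0}\hat U-U\|_\infty\lesssim\eta$. The same holds for $g$ and $w$. By (2), it suffices to find constants $f_0,g_0$ with
$$[f-f_0]+[g-g_0]\lesssim\eta.\tag{6}$$

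Consider a probe $[x,x+\ell]\times[y,y+m]$ and let $\rho=1/40$. Its keep probability $K$ satisfies
$$\operatorname{logit}K(t)=\phi_\pi(x+\ell t)-\int_0^1\phi_\pi(x+\ell t')\,dt'.$$
Given entry into the probe, $(R-x)/\ell$ has a distribution function $G$ with density $G'=1+\rho(K-\int_0^1K)$. This density is monotone and Lipschitz, with values in $[1-\rho,1+\rho]$.

**Lemma 10.** *For suitable constants $C,C_0$, suppose that $Cm^{-1}\ell^{-2}\eta^{-5/2}\log(1/\eta)$ trajectories are drawn from the probe's environment. With probability at least $0.9$, the estimate of $K$ has uniform error at most $C_0\ell\eta$. On this event, any output of Algorithm 1 satisfies*
$$\big[\,t\mapsto f(x+\ell t)+g(y+mG(t))\,\big]\lesssim\eta.\tag{7}$$

*Proof.* By (1), $(\operatorname{logit}K)'=\ell v$, where $v(t)=U'(x+\ell t)\,w'(1-y-mG(t))$. Thus $K'$ is $O(\ell)$-Lipschitz, and bin averaging and linear interpolation contribute an error $O(\ell\eta)$.

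By a Chernoff bound, with high probability every bin receives at least a large constant times $\ell^{-2}\eta^{-2}\log(1/\eta)$ decisions. Hoeffding's inequality and a union bound give the first claim.

Let $\hat K,\hat G$ belong to the demonstration found in step 3. Then $\|\hat K-K\|_\infty\lesssim\ell\eta$ and $\|\hat G-G\|_\infty\lesssim\eta$. Both keep probabilities are bounded away from $0$ and $1$, so their logits differ by $O(\ell\eta)$.

The derivative of that difference is $\ell\,\big(v(e^c-1)+O(\eta)\big)$, where $c$ is the function in (7). Hence $[v(e^c-1)]\lesssim\eta$, and Lemma 9 applies. ∎

There are at most three probes. With probability at least $0.7$, the true preference is therefore feasible in step 3 and (7) holds for all of them.

### B.2 The three designs

**One environment.** Since $f$ and $g$ are Lipschitz, the first probe gives $[(g+f(0))\circ G]\lesssim\eta$. Multiplying by $G'$ and changing variables gives $[g+f(0)]\lesssim\eta$. The second probe gives $[f+g(1)]\lesssim\eta$. This proves (6). The first probe has $\ell=\eta$ and dominates the cost, which is $O(\eta^{-9/2}\log(1/\eta))$.

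**Two environments.** The probe with $m=\eta$ gives $[f+g(1)]\lesssim\eta$. Subtracting this from (7) for $[0,1]^2$ and changing variables gives $[g-g(1)]\lesssim\eta$. The cost is $O(\eta^{-7/2}\log(1/\eta))$.

**Three environments.** Let $\bar f=\int_0^1f$, and put
$$A(s)=\int_0^s(f-\bar f),\qquad B(s)=\int_0^s(g+\bar f).$$
For each probe, $1/G'$ is monotone. Integration by parts gives
$$\Big|\int_0^s(g+\bar f)(G(t))\,dt-B(G(s))\Big|\le\Big(\frac{\rho}{1-\rho}+\frac{2\rho}{1-\rho^2}\Big)\|B\|_\infty\le4\rho\|B\|_\infty.$$
Let $G_0,G_1,G_2$ correspond to the three probes. By (7), there is $\Delta=4\rho\|B\|_\infty+O(\eta)$ such that, for all $s$,
$$\begin{aligned}
|A(s)+B(G_0(s))|&\le\Delta,\\
|2A(s/2)+B(G_1(s))|&\le\Delta,\\
|2A((1+s)/2)-2A(1/2)+B(G_2(s))|&\le\Delta.
\end{aligned}$$

Since $A(1)=0$, the first line gives $|B(1)|\le\Delta$, and the third then gives $|A(1/2)|\le\Delta$. The last two lines now imply $2\|A\|_\infty\le\|B\|_\infty+3\Delta$. The first implies $\|B\|_\infty\le\|A\|_\infty+\Delta$. Therefore
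$$\|B\|_\infty\le5\Delta=\tfrac12\|B\|_\infty+O(\eta).$$
This proves (6) with $O(\eta^{-5/2}\log(1/\eta))$ trajectories. ∎

For Remark 7, the bound $[g+\bar f]\lesssim\eta$ and the normalization $\hat w(1)=w(1)$ force $\bar f=O(\eta)$. Hence $\|\hat U-U\|_\infty\lesssim\eta$. Reflecting the payments only reverses the sign of $(\operatorname{logit}K)'$, which affects none of the estimates.

## C Proofs for Section 4: Lower Bounds

### C.1 Perturbing the risk-neutral agent

Let $\Theta_0$ have $U=w=\mathrm{id}$. In a given environment, let $P$ be its demonstration law and $F$ the distribution function of its return. Write
$$\langle g\rangle=\sup_{0\le s\le1}\Big|\int_0^sg-s\int_0^1g\Big|.$$

A *perturbation* is a pair of $1$-Lipschitz functions $\alpha,\beta:[0,1]\to[3/4,5/4]$. It defines $\tilde\Theta\in\mathcal F_2$ by
$$\tilde U'=Z\alpha,\qquad\tilde w'(1-p)=\beta(p)/Z,\qquad Z=\int_0^1\beta.$$
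Its *size* is $\max\{\langle\alpha\rangle,\langle\beta\rangle\}$. By (2), $d(\Theta_0,\tilde\Theta)$ is at least $4/5$ of the size. Its *cost* in the environment is $\operatorname{Var}_P\delta(R)$, where
$$\delta(z)=\int_0^z\big(\alpha(y)\beta(F(y))-1\big)\,dy.$$

The next lemma accounts for the fact that a change of preference also changes the return law. Its constant does not depend on the environment.

**Lemma 11.** *The preference $\tilde\Theta$ has a globally optimal demonstration whose law $\tilde P$ satisfies*
$$\mathrm{KL}(P\|\tilde P)+\mathrm{KL}(\tilde P\|P)\lesssim\operatorname{Var}_P\delta(R).$$

*Proof.* Write $\tilde\phi_{P'}$ for the marginal valuation of $\tilde\Theta$ at a law $P'$. The map $\psi\mapsto\tilde\phi_{P^\psi}$ is continuous in the uniform norm. It preserves the compact convex set of $2$-Lipschitz functions vanishing at $0$. By Schauder's theorem it has a fixed point $\psi$. Put $\tilde P=P^\psi$.

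By (5) and Taylor's formula, replacing $\tilde P$ with any $P'$ changes the objective by at most
$$-\mathrm{KL}(P'\|\tilde P)+\tfrac58\mathrm{TV}(P',\tilde P)^2.$$
This is nonpositive by Pinsker's inequality, so $\tilde P$ is globally optimal.

Let $\mathcal D$ be the sum of the two divergences in the statement. It is finite because soft policies are bounded below. Applying (5) twice gives
$$\mathcal D=(\mathbb E_{\tilde P}-\mathbb E_P)(\tilde\phi_{\tilde P}-\tilde\phi_P)(R)+(\mathbb E_{\tilde P}-\mathbb E_P)\delta(R).$$
With $\tilde F$ the return distribution function under $\tilde P$, the first term is
$$\int_0^1\alpha\,\big(\beta(\tilde F)-\beta(F)\big)(F-\tilde F)\le\tfrac54\mathrm{TV}(P,\tilde P)^2\le\mathcal D/2.$$
The Donsker–Varadhan inequality then yields
$$2\mathcal D\le4(\mathbb E_{\tilde P}-\mathbb E_P)\delta\le\mathcal D+\log\mathbb E_Pe^{4(\delta-\mathbb E_P\delta)}.$$
Since $|\delta|\le1$, the logarithm is $O(\operatorname{Var}_P\delta)$. ∎

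Let $\eta$ be a sufficiently large constant multiple of $\varepsilon$. Suppose a perturbation has size $\gtrsim\eta$ and cost at most $c$ in each of the learner's environments. A successful learner distinguishes $\Theta_0$ from $\tilde\Theta$ with error at most $1/3$. Pinsker's inequality and Lemma 11 then give
$$n\gtrsim1/c.\tag{8}$$

### C.2 Any number of environments

On an interval $[x,x+h]$, the *wave* is the function $\frac h{2\pi}\sin(2\pi(z-x)/h)$, extended by zero. It is $1$-Lipschitz. Its antiderivative vanishes outside the open interval and has maximum $h^2/(2\pi^2)$.

Divide $[0,1]$ into $M=\lceil\eta^{-1/2}\rceil$ equal intervals. Let $\alpha_j-1$ be the wave on the $j$-th, and let $\beta=1$. The resulting preferences have $w=\mathrm{id}$ and are at distance $\gtrsim\eta$ from each other and from $\Theta_0$.

The functions $\delta_j$ are nonzero on disjoint sets. In every environment, their costs therefore sum to $O(M^{-4})$. The average divergence of the data from its law under $\Theta_0$ is $O(nM^{-5})$, and Fano's inequality gives $n\gtrsim M^5\log M$.

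For an adaptive learner, let $\mathbb P_j$ be the law of the transcript. The chain rule under $\Theta_0$ gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\lesssim nM^{-4}$. Each term must be $\gtrsim1$, so $n\gtrsim M^5$. ∎

### C.3 One environment

Consider the completed graph
$$\{(z,p)\in[0,1]^2:F(z-)\le p\le F(z)\},$$
a continuous monotone curve parametrized by $z+p$. An arc has a *width* $x$, the length of its outcome interval, and a *height* $y$, the length of its rank interval. Its open outcome interval has probability at most $y$.

Take a portion of the curve on which $p$ runs from $1/4$ to $3/4$. Cut it into arcs with $4\eta\le x_i+y_i\le8\eta$, and let $m_i=\min(x_i,y_i)$. One of the following holds.

- **(A)** The portion contains non-overlapping arcs with $0<x_i,y_i\le9\eta$ and $\eta\le\sum m_i\le9\eta$.
- **(B)** The portion has total width below $\eta$.

Indeed, if $\sum m_i\ge\eta$, a subfamily gives (A). Otherwise each arc is either steep ($x_i<\eta$) or flat ($y_i<\eta$). They are not all flat, since the heights sum to $1/2$. If all are steep, (B) holds. If both kinds occur, two adjacent arcs of different kinds merge into one arc satisfying (A).

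**Case (A).** Let $v$ start at $1$, rise linearly by $m_i/10$ across the rank interval of each chosen arc, and be constant elsewhere. Define $\alpha_0$ in the same way on the outcome intervals. Outside these closed intervals, $\alpha_0=v\circ F$. Inside the $i$-th, $|\alpha_0-v\circ F|\le m_i/10$.

Set $\beta=1/v$. Obtain $\alpha$ by adding to $\alpha_0$ a symmetric tent on each outcome interval, chosen so that $\int(\alpha-v\circ F)/(v\circ F)=0$ there. The tent has absolute height at most $m_i/4$, so $\alpha$ is $1$-Lipschitz.

Now $\delta$ vanishes outside the open outcome intervals, and $|\delta|\le m_ix_i$ on the $i$-th. The cost is at most $\sum m_i^2x_i^2y_i\lesssim\eta^5$. The function $\beta$ is constant on $[0,1/4]$ and on $[3/4,1]$, with values differing by $\gtrsim\eta$. So the size is $\gtrsim\eta$.

**Case (B).** Cut the portion into $M=\lceil\eta^{-1/2}\rceil$ arcs of height $h=1/(2M)$. One has width $x\le\eta/M$. Let $g$ be a combination of the waves on the two halves of its rank interval, with largest absolute coefficient $1$ and with $\int_0^1g(F(z))\,dz=0$.

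Take $\alpha=1$ and $\beta=1+g$. The size is $\gtrsim h^2\gtrsim\eta$. The function $\delta$ is bounded by $hx$ and vanishes outside a set of probability at most $h$. The cost is at most $h^3x^2\lesssim\eta^{9/2}$.

In both cases, (8) gives the lower bound in Theorem 5(a). ∎

### C.4 Two environments

Let $F_1,F_2$ be the return distribution functions under $\Theta_0$. For $e\in\{1,2\}$, extend the quantile function to $\mathbb R$ by
$$Q_e(p)=|\{z\in[0,1]:F_e(z)<p\}|.$$
Fix a scale $\sigma$ with $\eta\le\sigma\le\sqrt\eta/10$, and let $\kappa$ be the uniform density on $[-\sigma,\sigma]$. Define
$$\bar Q_e(p)=(Q_e*\kappa)(p)+\eta^2p,\qquad T=\bar Q_1\circ\bar Q_2^{-1}.$$
These are increasing homeomorphisms of $\mathbb R$. Also define the windows
$$I_e(q)=[\,Q_e(q-2\sigma)-\sigma,\ Q_e(q+2\sigma)+\sigma\,],$$
which satisfy $\int_0^1|I_e(q)|\,dq\le6\sigma$.

The next lemma turns a nearly $T$-invariant function, however rough, into a perturbation.

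**Lemma 12 (Smoothing).** *Let $f:\mathbb R\to[-\sigma,\sigma]$ be Borel with $\langle f\rangle=\eta$, and let $\Psi$ be an antiderivative of $f-f\circ T^{-1}$. Then*
$$\alpha=1+f*\kappa,\qquad\beta=1-(f\circ\bar Q_2)*\kappa$$
*is a perturbation of size at least $\eta/2$. In both environments, its cost is at most a constant times*
$$\sum_e\int_0^1\min\Big\{\eta,\int_{I_e(q)}|f|\Big\}^2dq+\int_0^1\sup_{|p-q|\le\sigma}\Psi(\bar Q_1(p))^2\,dq+\sigma^2\Big(\int_{-1}^2|f|\Big)^2+\eta^4.\tag{9}$$

*Proof.* Both convolutions are $1$-Lipschitz and bounded by $\sigma$. Let $\Phi(z)=\int_0^zf$. Then
$$\int_0^z f*\kappa=(\Phi*\kappa)(z)-(\Phi*\kappa)(0)=\Phi(y)-(\Phi*\kappa)(0)\tag{10}$$
for some $y$ with $|y-z|\le\sigma$. Since $|\Phi*\kappa-\Phi|\le\sigma^2/2$, we get $\langle\alpha\rangle\ge\eta-2\sigma^2\ge\eta/2$.

Put $b=1-\beta$, $f_2=f$ and $f_1=f\circ T^{-1}$, so that $b=(f_e\circ\bar Q_e)*\kappa$ for both $e$. Let $\Phi_e(z)=\int_0^zf_e$. We claim that for each $q\in(0,1)$ there is $p'$ with $|p'-q|\le\sigma$ and
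$$\int_0^{Q_e(q)}b(F_e(z))\,dz=\Phi_e(\bar Q_e(p'))+O(\eta^2).\tag{11}$$

The map $F_e$ sends Lebesgue measure on $[0,1]$ to the measure $dQ_e$. By Fubini's theorem, the left side of (11) equals
$$\int_{-1}^2f_e(\bar Q_e(p))\,\frac{dQ_e\big([p-\sigma,p+\sigma]\cap(-\infty,q)\big)}{2\sigma}\,dp.$$
Replace $dQ_e$ with $\omega=dQ_e+\eta^2dp$, at an error $O(\eta^2)$. Since $\bar Q_e'(p)=\omega([p-\sigma,p+\sigma])/(2\sigma)$ almost everywhere, the integral becomes $\int_{-1}^2\chi\,d(\Phi_e\circ\bar Q_e)$, where
$$\chi(p)=\frac{\omega\big([p-\sigma,p+\sigma]\cap(-\infty,q)\big)}{\omega([p-\sigma,p+\sigma])}.$$

We have $\chi=1$ below $q-\sigma$ and $\chi=0$ above $q+\sigma$. In between, $\chi$ is nonincreasing, because the window's mass below $q$ decreases and its remaining mass increases. Thus $-d\chi$ is a probability measure on $[q-\sigma,q+\sigma]$. Integration by parts, continuity and $\bar Q_e(-1)=-\eta^2$ give (11).

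Let $\mathcal R_e(q)=\int_0^{Q_e(q)}(f*\kappa-b\circ F_e)$. Note that $\Phi_2=\Phi$ and $\Phi_1=\Phi-\Psi+\Psi(0)$. By (10) and (11), there is a constant $c_e$ with
$$\mathcal R_e(q)-c_e=\Phi(y)-\Phi(y')+\mathbf 1\{e=1\}\Psi(y')+O(\eta^2),$$
where $y$ and $y'=\bar Q_e(p')$ lie in $I_e(q)$. The first difference is at most $\int_{I_e(q)}|f|$ in absolute value.

Now repeat the calculation with $f-\int_0^1f$ in place of $f$. This changes none of $\mathcal R_e$, $c_e$ and $\Psi$. The new antiderivative is bounded by $2\eta$ on $[-\sigma,1+\sigma]$. Taking the better of the two bounds,
$$|\mathcal R_e(q)-c_e|\le\min\Big\{4\eta,\int_{I_e(q)}|f|\Big\}+\sup_{|p-q|\le\sigma}|\Psi(\bar Q_1(p))|+O(\eta^2).$$

Finally, $\delta_e(Q_e(q))$ differs from $\mathcal R_e(q)$ by at most $\int_0^1|f*\kappa|\,|b\circ F_e|\le\sigma\int_{-1}^2|f|$. For uniform $q$, the variable $Q_e(q)$ has the law of the return. This proves (9). ∎

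We will use one elementary bound. Suppose $\int_Yf=0$ for an interval $Y\subset[0,1]$, and the integral of $f$ over some initial part of $Y$ has absolute value $v$. Comparing the antiderivative with its chord over $Y$ gives
$$\langle f\rangle\ge v/2.\tag{12}$$

**Proof of the lower bound in Theorem 5(b).** Set
$$D=\eta^{2/7},\qquad t_0=\eta^{3/7},\qquad\sigma_0=8\eta/D=8\eta^{5/7}.$$
Measure the irregularity of the quantile functions by
$$\lambda_e(q)=Q_e(q+2\sigma_0)-Q_e(q-2\sigma_0),\qquad m_e(t)=|\{q\in[0,1]:\lambda_e(q)>t\}|.$$
In each of three cases we find a perturbation of size $\gtrsim\eta$ and cost $\lesssim\eta^{18/7}\log(1/\eta)$. The result then follows from (8).

**Case 1: the return laws are close.** Suppose $\int_0^1|F_1-F_2|\le D$. With $\sigma=\eta$, take $\alpha=1+\eta F_1*\kappa$ and $\beta(p)=1-\eta p$. The size is at least $\eta/8$. Since $\int|F_1*\kappa-F_1|\le\eta$, we have $|\delta_e|\lesssim\eta D$. The cost is $O(\eta^2D^2)=O(\eta^{18/7})$.

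**Case 2: the laws are far apart, with few large quantile increments.** Suppose Case 1 fails, and $m_e(t)\le\sigma_0t_0/t^2$ for both $e$ and all $t\in[t_0,D]$. Use $\sigma=\sigma_0$.

We have $\int_0^1|Q_1-Q_2|=\int_0^1|F_1-F_2|>D$ and $\int_0^1|\bar Q_e-Q_e|\le2\sigma_0$. So some $p\in[0,1]$ has $|\bar Q_1(p)-\bar Q_2(p)|\ge3D/4$. The open interval between these points runs between a point and its image under $T$. Its images under all integer powers of $T$ are therefore disjoint. It contains an interval $Y\subset[0,1]$ of length $D/2$.

Let $f_0$ equal $\sigma_0$ on the first half of $Y$, $-\sigma_0$ on the second, and $0$ elsewhere. Put $f=\sum_{j\in\mathbb Z}f_0\circ T^{-j}$. By (12), $\langle f\rangle\ge\sigma_0D/8=\eta$. Scale $f$ down to get equality. It is $T$-invariant, so we take $\Psi=0$.

By Lemma 12, the cost is at most a constant times
$$\sigma_0^2\sum_e\int_0^1\min\{D,\lambda_e(q)\}^2dq+\sigma_0^4=\sigma_0^2\sum_e\int_0^D2t\,m_e(t)\,dt+\sigma_0^4.$$
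Use Markov's inequality $m_e(t)\le4\sigma_0/t$ below $t_0$, and the hypothesis above $t_0$. The cost is
$$O\big(\sigma_0^3t_0\log(1/\eta)+\sigma_0^4\big)=O\big(\eta^{18/7}\log(1/\eta)\big).$$

**Case 3: there are many large quantile increments.** In the remaining case we may relabel the environments so that $m_1(t)>\sigma_0t_0/t^2$ for some $t\in[t_0,D]$. Use $\sigma=144\eta/t$. Then $\sigma_0\le\sigma\le144\eta^{4/7}$, so Lemma 12 applies.

*Step 1: intervals of small probability.* Take a maximal $4\sigma_0$-separated set $q_1,\dots,q_N$ in $\{q\in[0,1]:\lambda_1(q)>t\}$. Then
$$t_0/(8t^2)\le N\le1/t.\tag{13}$$
Let $J_i$ be the open interval of length $t/2$ ending at $Q_1(q_i+2\sigma_0)$. These intervals are disjoint subsets of $[0,1]$. Since $t/2>\eta^2$ and $\sigma\ge\sigma_0$, the definition of $\bar Q_1$ gives
$$\bar Q_1^{-1}(J_i)\subset[q_i-3\sigma,q_i+3\sigma].\tag{14}$$

*Step 2: first-return towers.* Let $E=\bigcup_iJ_i$. For each endpoint $x$ of a $J_i$, remove from $E$ the first point of $T^{-1}x,T^{-2}x,\dots$ that lies in $E$, if there is one. This cuts $E$ into at most $3N$ open intervals. For each such interval $Y$, let $\tau(Y)\le\infty$ be the least $j\ge1$ for which $T^jY$ meets $E$.

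If $\tau=\tau(Y)$ is finite, then $T^\tau Y$ lies in a single $J_i$. Otherwise it would contain an endpoint of some $J_i$. The backward orbit of that endpoint first enters $E$ inside $Y$, at a point that we removed.

Call $\bigcup_{0\le j<\tau(Y)}T^jY$ the tower over $Y$. All levels of all towers are disjoint. Indeed, if $T^jY$ meets $T^{j'}Y'$ with $j\le j'<\tau(Y')$, then $T^{j'-j}Y'$ meets $Y\subset E$. This forces $j=j'$ and $Y=Y'$.

*Step 3: a small tower with a long base.* The bases have total length $Nt/2$, and each has length at most $t/2$. Those shorter than $t/12$ account for at most $Nt/4$. So at least $N/2$ bases have length at least $t/12$.

The measure
$$\nu(dy)=\Big(\mathbf 1_{[-1,2]}(y)+\sigma^{-1}\sum_e|\{q\in[0,1]:y\in I_e(q)\}|\Big)dy$$
has mass at most $15$. Hence some base $Y$ with $|Y|\ge t/12$ has a tower of $\nu$-mass at most $30/N$. Fix it, and let $\tau=\tau(Y)$.

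*Step 4: the perturbation.* Choose $f_0$ supported on $Y$ and constant on each third of $Y$, with $\max|f_0|=\sigma$. Require $\int f_0=0$ and, if $\tau<\infty$, also $\int f_0\circ T^{-\tau}=0$. This is possible because there are at most two linear conditions on three values.

Put $f=\sum_{0\le j<\tau}f_0\circ T^{-j}$. The integral of $f$ over some initial part of $Y$ has absolute value at least $\sigma|Y|/6$. By (12), $\langle f\rangle\ge\sigma t/144=\eta$. Scale $f_0$ down to get equality.

The difference $f-f\circ T^{-1}$ telescopes to $f_0-f_0\circ T^{-\tau}$, or to $f_0$ if $\tau=\infty$. It therefore has an antiderivative $\Psi$ that is bounded by $\sigma t$ and vanishes outside at most two of the intervals $J_i$.

We now bound the terms of (9).

- The first is at most $\eta\sigma\int|f|\,d\nu\le30\eta\sigma^2/N$.
- By (14), the second is at most $16\sigma(\sigma t)^2$. This is $O(\eta\sigma^2/N)$, since $\sigma t=144\eta$ and $t\le1/N$.
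- The third is $O(\sigma^4/N^2)=O(\eta\sigma^2/N)$.

By (13), the cost is
$$O\Big(\frac{\eta^3}{t^2N}+\eta^4\Big)=O\Big(\frac{\eta^3}{t_0}\Big)=O(\eta^{18/7}).$$
This completes the proof of Theorem 5. ∎

### C.5 Proof of Proposition 6

Apart from the logarithm in (c), each lower bound comes from testing $\Theta_0$ against some $\Theta\in\mathcal F_2$ with $d(\Theta,\Theta_0)\gtrsim\eta$. It suffices to find two lotteries that these preferences rank oppositely, with margins $\gtrsim\eta$.

Let $\Delta=\sup_X|u^{-1}(\bar{\mathbb C}_\Theta(X))-\mathbb EX|$. Bernoulli lotteries give $\|w-u\|_\infty\lesssim\Delta$. With $\theta=w(1/2)$, even-odds lotteries give
$$u\big(\tfrac{x+y}2\big)=(1-\theta)u(x)+\theta u(y)+O(\Delta),\qquad x\le y.$$
Apply this to the pairs $(0,1)$, $(0,\frac12)$, $(\frac12,1)$ and $(\frac14,\frac34)$. We obtain $\theta(1-\theta)(1-2\theta)=O(\Delta)$. Since $\theta\in[1/4,3/4]$, it follows that $\theta=\frac12+O(\Delta)$.

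Every point of $[0,1]$ is the midpoint of a subinterval with an endpoint at $0$ or $1$. Hence $\|u-\mathrm{id}\|_\infty\le\frac12\|u-\mathrm{id}\|_\infty+O(\Delta)$. By (2), $\Delta\gtrsim d(\Theta,\Theta_0)\gtrsim\eta$.

Choose $X$ whose certainty equivalent differs from its mean by at least $\Delta/2$. The sure amount halfway between these two numbers is ranked against $X$ oppositely by $\Theta$ and $\Theta_0$, with margins $\gtrsim\eta$. ∎
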